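# Probabilistic Inference with Marked Individuals for Poisson Latent Variable Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Winner and Sheldon showed that exact inference in a Poisson hidden Markov model is tractable, although its latent counts are unbounded. Their main theorem says that the generating function of each message is an exponential times a polynomial of degree at most $Y$, the sum of the observed counts. We give a simpler proof, with no induction and no derivatives. The exponential describes the individuals that have not been detected, who are Poisson and independent of the data. The polynomial describes the others, of whom there are at most $Y$. This argument covers univariate and bivariate messages at once, and it turns the forward algorithm into an ordinary recursion on $Y+1$ states. Running the recursion a second time, in reverse, gives all $K$ posterior marginals in time $\mathcal O(KY^2)$, compared with the original $\mathcal O(KY^3(\log Y+K))$.

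## 1 Introduction

Message passing in a graphical model requires messages that can be stored. When a latent variable is an unbounded count, each message is an infinite table. Winner and Sheldon [12] overcame this for Poisson hidden Markov models (HMMs) by passing probability generating functions (PGFs). They proved that every forward message has a PGF of the form $f(s)\exp\{as+b\}$, where $f$ is a polynomial whose degree is at most the total observed count $Y$.

Their proof first builds a calculus of seven operations on PGFs. It then checks by induction that each step of the algorithm preserves the form, which involves expanding a high-order derivative of a product. Posterior marginals need a second induction, in two variables.

A small example shows why the theorem should hold without calculation. In the *N-mixture* model [9], a site holds $n\sim\mathrm{Poisson}(\lambda)$ animals, and each survey detects each animal with probability $\rho$. Suppose three surveys count $2$, $5$ and $3$ animals, and imagine that an animal receives an invisible mark when it is detected. At most $10$ animals are marked. The number of unmarked animals is $\mathrm{Poisson}(\lambda(1-\rho)^3)$ and is independent of the survey results. So the posterior of $n$ is that of a variable bounded by $10$ plus an independent Poisson variable. Its PGF is a polynomial of degree at most $10$ times an exponential.

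The main contribution of this paper is to derive the structure theorems and running-time guarantees of [12] from this observation. The only tool is Poisson splitting, which we prove in one line. We also obtain a faster algorithm for the marginals.

**Related work.** Later work on PGF inference [10, 13, 14] covers more general models. It keeps the high-order derivatives and evaluates them by automatic differentiation.

Separating detected from undetected individuals is an old idea, basic to capture–recapture [5]. Dennis et al. [3] write the N-mixture model in terms of independent Poisson counts of detection histories. Two papers are closest to our argument. Kim and Tak [6] decompose a closed population into its distinct detected individuals and a Poisson remainder, as in the example above, and use this to build a Gibbs sampler. Bracher [1], studying identifiability in the time-homogeneous Poisson HMM, splits each observation into first and repeat detections and shows that the numbers of first detections are independent Poisson variables. In multi-target tracking, the Poisson multi-Bernoulli mixture filter [4, 11] likewise treats undetected targets as an independent Poisson process.

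For the marginals we combine the standard two-filter formula (see [2]) with a nonstationary version of the known reversibility of Poisson autoregressions [8]. What we add is the use of these ideas to prove the theorems of [12] and to improve their bound for the marginals.

## 2 The Poisson Hidden Markov Model

Let $\rho\circ n$ denote a $\mathrm{Binomial}(n,\rho)$ draw. The model has $n_0=0$ and, for $k=1,\dots,K$,

$$z_k=\delta_{k-1}\circ n_{k-1},\qquad n_k=z_k+\mathrm{Poisson}(\lambda_k),\qquad o_k=\rho_k\circ n_k ,$$

with fresh randomness in each draw. The parameters $\lambda_k\ge0$ and $\delta_k,\rho_k\in[0,1]$ are arbitrary.

We realize the model with individuals. At time $k$, a $\mathrm{Poisson}(\lambda_k)$ number of them arrive. Each individual present at time $k$ is detected with probability $\rho_k$, and stays until time $k+1$ with probability $\delta_k$. All arrival numbers and coin flips are independent. Then $z_k$, $n_k$ and $o_k$ are the numbers of survivors, individuals present, and detections at time $k$.

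Fix data $y_1,\dots,y_K$ and let $Y=\sum_k y_k$. Let $E_k$ be the event $\{o_1=y_1,\dots,o_k=y_k\}$, so that $E_0$ is certain and $\Pr(E_K)$ is the likelihood. Write $\mathbb E[X;E]$ for $\mathbb E[X\mathbb 1_E]$. The mass functions $\mathrm{Poi}(j;\lambda)$ and $\mathrm{Bin}(j;n,\rho)$ are zero outside their supports. As in [12], running time counts operations on real numbers. In time bounds, $Y$ means $\max\{Y,1\}$.

**Existing approach.** The algorithm PGF-FORWARD of [12] computes the PGFs

$$\Psi_k(s)=\mathbb E[s^{z_k};E_{k-1}],\quad \Gamma_k(s)=\mathbb E[s^{n_k};E_{k-1}],\quad A_k(s)=\mathbb E[s^{n_k};E_k]. \tag{1}$$

The algorithm PGF-TAIL-ELIMINATE outputs $F_i(s)=\mathbb E[s^{n_i};E_K]$, the PGF of an unnormalized posterior marginal. Its intermediate PGFs, for $j>i$, are

$$\Phi_{ij}=\mathbb E[s^{n_i}t^{z_j};E_{j-1}],\quad H_{ij}=\mathbb E[s^{n_i}t^{n_j};E_{j-1}],\quad \Theta_{ij}=\mathbb E[s^{n_i}t^{n_j};E_j]. \tag{2}$$

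We work directly from these definitions. (Appendix A checks that they agree with the symbolic updates in [12], which our proofs do not use.) The results of [12] are as follows.

| In [12] | Statement | Here |
|---|---|---|
| Theorem 1 | The PGFs (1) have the form $f(s)e^{as+b}$, with $f$ a polynomial of degree at most $Y$. | Theorem 1 |
| Theorem 2 | They can be computed in time $\mathcal O(KY^2)$. | Theorem 2 |
| Theorem 3 | The PGFs (2) have the form $f(s,t)e^{ast+bs+ct+d}$, with $f$ a polynomial of degree at most $Y$ in each variable. | Theorem 1 |
| Theorem 4 | One $F_i$ can be computed in time $\mathcal O(Y^3(\log Y+K))$, and all of them in $K$ times that. | Theorem 3, by a different and faster algorithm |
| Theorem 5 | $F_i$ has the univariate form above, and yields the posterior mean, variance, or any one probability in time $\mathcal O(Y)$. | Theorems 1 and 4 |

## 3 Inference with Marked Individuals

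### 3.1 Splitting the Population

The *history* of an individual is the list of times at which it is present, together with the list of times at which it is detected. There are finitely many histories. Let $N_\omega$ be the number of individuals with history $\omega$. The following fact is classical [7].

**Proposition 1** (Poisson splitting). *The variables $N_\omega$ are independent and Poisson.*

*Proof.* Different arrival times give independent groups of individuals with disjoint sets of histories, so consider a single arrival time, with rate $\lambda$. Its individuals draw their histories independently, with some probabilities $p_\omega$. The probability that $N_\omega=j_\omega$ for all these $\omega$ is, with $j=\sum_\omega j_\omega$,

$$e^{-\lambda}\frac{\lambda^j}{j!}\cdot j!\prod_\omega\frac{p_\omega^{j_\omega}}{j_\omega!}=\prod_\omega\mathrm{Poi}(j_\omega;\lambda p_\omega).\qquad\square$$

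A *count* is the number of individuals whose history lies in some fixed set. Examples are $z_k$, $n_k$ and $o_k$. By Proposition 1, every count is Poisson, and counts over disjoint sets of histories are independent.

Call an individual, or its history, *marked at $k$* if it is detected at one or more of the times $1,\dots,k$. We can now prove the main theorem.

**Theorem 1.** *For any counts $U,V$ and any $0\le k\le K$,*

$$\mathbb E[s^Ut^V;E_k]=f(s,t)\exp\{ast+bs+ct+d\},$$

*where $f$ is a polynomial with nonnegative coefficients and degree at most $y_1+\dots+y_k\le Y$ in each variable. This applies to all PGFs in (2) and, with $t=1$, to all PGFs in (1) and to every $F_i$.*

*Proof.* Write $U=U'+U''$ and $V=V'+V''$, where a single prime counts individuals marked at $k$ and a double prime counts the rest. The event $E_k$ and the pair $(U',V')$ depend only on the $N_\omega$ with $\omega$ marked at $k$. The pair $(U'',V'')$ depends only on the other $N_\omega$. By Proposition 1,

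$$\mathbb E[s^Ut^V;E_k]=\mathbb E[s^{U'}t^{V'};E_k]\cdot\mathbb E[s^{U''}t^{V''}].$$

On $E_k$, at most $y_1+\dots+y_k$ individuals are marked at $k$, so the first factor is a polynomial as claimed. The numbers of unmarked individuals counted by both $U$ and $V$, by $U$ only, and by $V$ only are independent Poisson variables. If their means are $a$, $b$ and $c$, the second factor is $\exp\{a(st-1)+b(s-1)+c(t-1)\}$. $\square$

The proof also identifies the two factors. For a single count it gives

$$\mathbb E[s^U;E_k]=\mathbb E[s^{U'};E_k]\cdot\exp\{\mathbb E[U'']\,(s-1)\}. \tag{3}$$

### 3.2 The Marked-Forward Algorithm for Poisson HMMs

By (3), a message is determined by a table for the marked individuals and a mean for the unmarked ones. Among the $n_k$ individuals present at time $k$, let $w_k$ be the number marked at $k-1$ and $x_k$ the number marked at $k$. These are the marked populations just before and just after survey $k$. Define

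$$g_k[w]=\Pr(w_k=w,\,E_{k-1}),\qquad u_k=\mathbb E[n_k-w_k],$$
$$f_k[x]=\Pr(x_k=x,\,E_k),\qquad a_k=\mathbb E[n_k-x_k].$$

Both tables vanish beyond index $Y$. Let $g_k(s)$ and $f_k(s)$ be the polynomials with these coefficients. New arrivals are unmarked, so (3) reads

$$\Psi_k(s)=g_k(s)e^{(u_k-\lambda_k)(s-1)},\quad \Gamma_k(s)=g_k(s)e^{u_k(s-1)},\quad A_k(s)=f_k(s)e^{a_k(s-1)}. \tag{4}$$

Algorithm 1 computes these quantities. The indices $w$ and $x$ range over $0,\dots,Y$.

---

**Algorithm 1** MARKED-FORWARD

1. $a_0:=0$ and $f_0[x]:=\mathbb 1\{x=0\}$
2. **for** $k=1$ to $K$ **do**
3. $\quad u_k:=\delta_{k-1}a_{k-1}+\lambda_k$ and $a_k:=(1-\rho_k)u_k$
4. $\quad g_k[w]:=\sum_x f_{k-1}[x]\,\mathrm{Bin}(w;x,\delta_{k-1})$
5. $\quad f_k[x]:=\sum_w g_k[w]\,\mathrm{Poi}(x-w;\rho_ku_k)\,\mathrm{Bin}\big(y_k-(x-w);w,\rho_k\big)$
6. **return** the likelihood $\sum_x f_K[x]$

---

**Theorem 2.** MARKED-FORWARD *computes the likelihood and all PGFs in (1), in the form (4), in time $\mathcal O(KY^2)$.*

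*Proof.* Line 1 describes the empty population. Line 3 is linearity of expectation: unmarked individuals survive with probability $\delta_{k-1}$, are joined by the arrivals, and then escape detection with probability $1-\rho_k$. Line 4 holds because each of the $x_{k-1}$ marked individuals survives by a fresh coin flip.

For Line 5, split $o_k$ into $r_k=x_k-w_k$ first detections and $v_k$ repeat detections. Given $w_k=w$ and $E_{k-1}$, the variable $v_k$ is $\mathrm{Binomial}(w,\rho_k)$. The count $r_k$ is Poisson with mean $\rho_ku_k$. It involves only histories unmarked at $k-1$, while $(w_k,v_k,E_{k-1})$ involves only histories marked at $k-1$, so the two are independent. Given $w_k=w$, we have $x_k=x$ and $o_k=y_k$ exactly when $r_k=x-w$ and $v_k=y_k-(x-w)$. Summing over $w$ gives Line 5. Line 6 returns $\Pr(E_K)$.

Each iteration evaluates $2(Y+1)$ sums of $Y+1$ terms. The binomial probabilities it needs are tabulated in time $\mathcal O(Y^2)$ by Pascal's rule, and the Poisson probabilities in time $\mathcal O(Y)$. $\square$

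### 3.3 Computing Marginals by Time Reversal

Winner and Sheldon introduced bivariate messages because they knew of no polynomial-time backward pass for PGFs. A second forward pass can take its place, because a Poisson HMM read backward is again a Poisson HMM. Let $\mu_k=\mathbb E[n_k]$, so that $\mu_0=0$ and $\mu_k=\delta_{k-1}\mu_{k-1}+\lambda_k$. In this section $0/0$ means $0$.

**Proposition 2** (Reversal). *The sequence $(n_k,o_k)$, for $k=K,\dots,1$, is a Poisson HMM with the same detection probabilities. Its first arrival rate is $\mu_K$. Its step from $k+1$ to $k$ has arrival rate $(1-\delta_k)\mu_k$ and survival probability $\delta_k\mu_k/\mu_{k+1}$.*

*Proof.* A reversed Markov chain is Markov, the law of the observations given the chain is unchanged, and $n_K\sim\mathrm{Poisson}(\mu_K)$. It remains to find the law of $n_k$ given $n_{k+1}$.

The departures $n_k-z_{k+1}$, the survivors $z_{k+1}$, and the arrivals $n_{k+1}-z_{k+1}$ are counts over disjoint sets of histories. They are therefore independent Poisson variables, with means $(1-\delta_k)\mu_k$, $\delta_k\mu_k$ and $\lambda_{k+1}$. Condition on $n_{k+1}$, the sum of the last two. The survivors become $\mathrm{Binomial}(n_{k+1},\delta_k\mu_k/\mu_{k+1})$, while the departures keep their law and stay independent of the survivors. The sum of these two is $n_k$. $\square$

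**Theorem 3.** *All $K$ marginal PGFs can be computed in total time $\mathcal O(KY^2)$, in the form $F_i(s)=h_i(s)e^{c_i(s-1)}$ with $h_i$ a polynomial of degree at most $Y$.*

*Proof.* By (3), $F_i$ has this form, where $c_i$ is the expected number of individuals that are present at time $i$ and never detected. Thus $c_i=a_iq_i$, where $q_i$ is the probability that an individual present at time $i$ has no later detection:

$$q_K=1,\qquad q_i=1-\delta_i+\delta_i(1-\rho_{i+1})q_{i+1}.$$

Run Algorithm 1 on the model, and again on its reversal with the data reversed. Let $\tilde g_i,\tilde u_i$ be the values of $g,u$ in the reversed run at original time $i$. Taking coefficients in (4) gives

$$\alpha_i(n):=\Pr(n_i=n,\,E_i)=\sum_x f_i[x]\,\mathrm{Poi}(n-x;a_i),$$
$$\tilde\gamma_i(n):=\Pr(n_i=n,\ o_j=y_j\text{ for all }j>i)=\sum_w\tilde g_i[w]\,\mathrm{Poi}(n-w;\tilde u_i).$$

Given $n_i$, the observations up to time $i$ are independent of the later ones. Hence the coefficient of $s^n$ in $F_i$ is

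$$\Pr(n_i=n,\,E_K)=\frac{\alpha_i(n)\,\tilde\gamma_i(n)}{\mathrm{Poi}(n;\mu_i)}. \tag{5}$$

Evaluate (5) for $n=0,\dots,Y$. Since $h_i(s)=F_i(s)e^{-c_i(s-1)}$ has degree at most $Y$, these values determine all its coefficients:

$$h_i[j]=e^{c_i}\sum_{n=0}^{j}\Pr(n_i=n,\,E_K)\,\frac{(-c_i)^{j-n}}{(j-n)!},\qquad 0\le j\le Y. \tag{6}$$

The two runs cost $\mathcal O(KY^2)$. Each $i$ then requires $\mathcal O(Y)$ sums of $\mathcal O(Y)$ terms. $\square$

### 3.4 Extracting Posterior Probabilities and Moments

Suppose the likelihood $Z=\Pr(E_K)=h_i(1)$ is positive. By Theorem 1, the numbers $\pi_j=h_i[j]/Z$ form a probability distribution on $\{0,\dots,Y\}$. Let $\bar\pi=\sum_j j\pi_j$ be its mean.

**Theorem 4.** *The posterior of $n_i$ satisfies*

(i) $\mathbb E[n_i\mid E_K]=c_i+\bar\pi$,

(ii) $\mathrm{Var}(n_i\mid E_K)=c_i+\sum_j(j-\bar\pi)^2\pi_j$,

(iii) $\Pr(n_i=\ell\mid E_K)=\sum_j\pi_j\,\mathrm{Poi}(\ell-j;c_i)$.

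*Each takes time $\mathcal O(Y)$, where in (iii), as in [12], a single Poisson term has unit cost.*

*Proof.* The posterior PGF is $F_i(s)/Z=\big(\sum_j\pi_js^j\big)e^{c_i(s-1)}$. This is the PGF of a draw from $\pi$ plus an independent $\mathrm{Poisson}(c_i)$ variable. Means and variances add, and mass functions convolve. Each sum has $Y+1$ terms. $\square$

Parts (i) and (ii) agree with Theorem 5 of [12] after correcting a misprint there: inside the summands, the degree $m$ should be the summation index $j$.

## 4 Examples

We illustrate the algorithms on two cases small enough to check by hand.

**Likelihood.** The N-mixture example of [12] has $\lambda=(20,0,0)$, $\delta_k=1$, $\rho_k=1/4$ and $y=(2,5,3)$. Algorithm 1 gives $u=(20,15,11.25)$, $a_3=8.4375$, and

$$f_3(s)\approx 12.5\,e^{-11.5625}\big(0.048s^5+0.815s^6+4.039s^7+7.878s^8+6.321s^9+1.720s^{10}\big).$$

The likelihood is $f_3(1)\approx0.00248$, matching the value $0.0025$ reported there. The coefficient of $s^x$ is the joint probability that the data occur and that exactly $x$ distinct animals were seen.

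**Marginals.** Let $\lambda=(4,1)$, $\delta_1=\rho_1=\rho_2=1/2$ and $y=(1,1)$. The forward run gives $f_1(s)=2e^{-2}s$, $a_1=2$ and $Z=2e^{-3}$. The reversed run gives $\tilde g_1(s)=e^{-3/2}(\tfrac12+s)$ and $\tilde u_1=3$. With $c_1=3/2$, Equations (5) and (6) give $h_1(s)=e^{-3}(\tfrac54s+\tfrac34s^2)$, and indeed $h_1(1)=Z$. So the posterior of $n_1$ is a $\mathrm{Poisson}(3/2)$ distribution shifted by $1$ or $2$, with probabilities $5/8$ and $3/8$.

## 5 Conclusion

Messages in a Poisson HMM have finite descriptions because the data involve at most $Y$ individuals, and all other individuals form an independent Poisson population. This proves both structure theorems of Winner and Sheldon in one step. It also gives a finite-state forward algorithm, two runs of which yield all posterior marginals in time $\mathcal O(KY^2)$.

Our bounds assume exact arithmetic. Algorithm 1 and Equation (5) sum only nonnegative terms, but Equation (6) alternates in sign and may need extra precision in floating point. The argument relies on Poisson arrivals, so it does not replace the methods of [10, 13, 14] for more general count models.

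## A Agreement with the Symbolic Updates

This appendix is for readers who take the update rules of [12], rather than (1) and (2), as the definition of the PGFs.

Let $n$ be the current population count, and let $W\in[0,1]$ be a weight determined before the next random draw. Put $G(t)=\mathbb E[Wt^n]$. This series converges for all $t$, because $n$ is Poisson. Averaging over the next draw gives

$$\mathbb E[Wt^{\,n+\mathrm{Poisson}(\lambda)}]=G(t)\,e^{\lambda(t-1)},\qquad \mathbb E[Wt^{\,\delta\circ n}]=G(\delta t+1-\delta),$$

$$\mathbb E[Wt^n;\ \rho\circ n=y]=\mathbb E\Big[W\tbinom ny(\rho t)^y\big((1-\rho)t\big)^{n-y};\ n\ge y\Big]=\frac{(\rho t)^y}{y!}\,G^{(y)}\big((1-\rho)t\big).$$

When $W$ is the indicator of the evidence so far, these are the three updates of PGF-FORWARD, which starts from $\Psi_1=1$. When $W$ is that indicator times $s^{n_i}$, with $s\in[0,1]$, they are the updates of PGF-TAIL-ELIMINATE. The first line of that algorithm is the second identity with $G(t)=A_i(st)$. Hence the two symbolic algorithms generate exactly the functions (1) and (2).
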